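# On the Spectra of Metzler and Metzler Hessenberg Matrices up to Order Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every Metzler matrix of order $n\le 6$ has the same characteristic polynomial as a Metzler Hessenberg matrix of the same order. If the given matrix is nonderogatory, the two can be chosen similar. The new case is $n=6$. It yields an explicit parametrization of the spectra of all $6\times6$ Metzler matrices, and hence of all continuous-time Markov chains with six states. For nonnegative diagonally dominant matrices, the Hessenberg matrix can be chosen nonnegative. We also show that a minimal fourth-order continuous-time positive system need not have a positive controller-Hessenberg form, so the recursion used for $n\le4$ does not reach these results.

## Introduction

A real square matrix is *Metzler* if its off-diagonal entries are nonnegative. Such matrices describe continuous-time positive systems and Markov chains, and a standard form for them should keep this sign pattern. Grussler and Rantzer [5] proved that every Metzler matrix of order $n\le4$ is similar to a Metzler Hessenberg matrix. They asked what happens for larger $n$, and whether such forms help with the Metzler inverse eigenvalue problem. Both questions lead to the following one:

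> *Is the spectrum of a Metzler matrix always the spectrum of a Metzler Hessenberg matrix of the same order?*

For nonnegative matrices, Hessenberg realizations were found by Torre-Mayo et al. [10] in order four, and recently by Verbeken and Ginis [11] in their solution of the nonnegative inverse eigenvalue problem in order five. Adding a multiple of the identity transfers these results to Metzler matrices. To our knowledge, order six was open. Our main results are:

**I.** Every Metzler $A\in\mathbb R^{6\times6}$ has the same characteristic polynomial as a Metzler matrix

$$
H=\begin{pmatrix}
t_1&0&\gamma&h_{14}&h_{15}&h_{16}\\
1&t_2&0&h_{24}&h_{25}&h_{26}\\
0&1&t_3&h_{34}&h_{35}&h_{36}\\
0&0&1&t_4&0&\gamma'\\
0&0&0&1&t_5&0\\
0&0&0&0&1&t_6
\end{pmatrix}
\tag{1}
$$

with at most five nonzero entries above the diagonal. If $A$ is nonderogatory, for instance if its eigenvalues are distinct, then $A$ is similar to $H$.

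**II.** The characteristic polynomials of $6\times6$ Metzler matrices are exactly the polynomials

$$
\Big(\prod_{i=1}^3(s-t_i)-\gamma\Big)\Big(\prod_{i=4}^6(s-t_i)-\gamma'\Big)-\sum_{k=0}^4c_k\prod_{i=1}^k(s-z_i),
\tag{2}
$$

where $\gamma,\gamma',c_0,\dots,c_4\ge0$, the real numbers $t_i$ satisfy $t_1\ge t_2\ge t_3$ and $t_4\le t_5\le t_6$, and $z_1\ge\dots\ge z_4$ are $t_1,t_2,t_5,t_6$ in decreasing order.

Item II solves the Metzler inverse eigenvalue problem of order six in parametric form. We do not eliminate the parameters. The assumption for similarity in Item I cannot be dropped, as an example will show.

Order six is the first in which the digraph of $A$ can contain two disjoint cycles of length at least three. Without such a pair, the roots of the matching polynomial of $A$ can serve as the diagonal of a Hessenberg form. When this choice fails, we show that an eigenvector of $A$ splits the indices into two triples with limited coupling. This gives two inequalities, on a value and on a divided difference of the characteristic polynomial. A majorization argument then selects the diagonal of (1).

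Cycle weights, matching polynomials and divided differences are also the tools of [11], and companion-type matrices with a prescribed diagonal appear in [3]. The argument in [11] lets the cycle weights vary independently. Ours uses that they come from a matrix.

## 1 Preliminaries

Inequalities between matrices or vectors are entrywise. We write $(k:l)=\{k,\dots,l\}$, $A_{U,U'}$ for the submatrix with rows $U$ and columns $U'$, and $A_U=A_{U,U}$. The spectral radius is $\rho(A)$, and $\alpha(A)$ is the largest real part of an eigenvalue. A matrix is *Hessenberg* if its entries $(i,j)$ with $i>j+1$ vanish. It is *nonderogatory* if all its eigenspaces are one-dimensional. A Hessenberg matrix without zeros on the subdiagonal is nonderogatory, and nonderogatory matrices with the same characteristic polynomial are similar.

**Proposition 1** (Perron–Frobenius [2]).

1. *If $A$ is Metzler, then $\alpha(A)$ is an eigenvalue of $A$, and $\alpha(A_U)\le\alpha(A)$.*
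2. *If $A$ is also irreducible, then $\alpha(A)$ is simple and has positive left and right eigenvectors. If in addition $\alpha(A)<0$, then $-A^{-1}>0$.*
3. *If $0\le K\le K'$, then $k_{ii}\le\rho(K)\le\rho(K')$. If $K\ge0$ and $Ku=u$ for some $u>0$, then $\rho(K)=1$.*

Let $A$ be Metzler of order $n\le6$, and put $V=(1:n)$, $d_i=a_{ii}$ and $\beta_{ij}=a_{ij}a_{ji}$ for $i\neq j$. For $C\subset V$ with $|C|\ge3$, let $w_C\ge0$ be the sum, over all directed cycles with vertex set $C$, of the product of the entries along the cycle. For $U\subset V$, define

$$
p_U(s)=\det(sI-A_U),\qquad
\mu_U(s)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{\{i,j\}\in\mathcal M}\beta_{ij}\prod_{i\in U\setminus\bigcup\mathcal M}(s-d_i),
$$

where $\mathcal M$ runs over the *matchings* of $U$, that is, the sets of disjoint pairs in $U$. Both polynomials equal $1$ for $U=\emptyset$. We abbreviate $p=p_V$ and call $\mu=\mu_V$ the *matching polynomial* of $A$.

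Grouping the terms of the determinant by their cycles of length at least three gives

$$
p=\mu-\sum_{|C|\ge3}w_C\,\mu_{V\setminus C}+\kappa .
\tag{3}
$$

Here $\kappa=0$ for $n\le5$. For $n=6$, $\kappa$ is the constant $\sum w_Cw_{V\setminus C}$, summed over the partitions of $V$ into two triples. Likewise, $p_U=\mu_U$ if $|U|\le2$, and $p_U=\mu_U-w_U$ if $|U|=3$.

**Proposition 2** (Heilmann–Lieb [7]; for this form see [11, Lemma 2.4]). *For all real $d_i$ and all $\beta_{ij}\ge0$, the polynomial $\mu_U$ has only real roots, and the roots of $\mu_{U\setminus\{i\}}$ interlace them. In particular, if $U'\subset U$, then the $k$-th largest root of $\mu_{U'}$ is at most the $k$-th largest root of $\mu_U$.*

Throughout, $x_1\ge\dots\ge x_n$ are the roots of $\mu$. We write $u\prec v$ if $v$ *majorizes* $u$: for each $k$, the sum of the $k$ largest entries of $u$ is at most that of $v$, and the total sums agree. We will obtain majorization from a convexity property of hyperbolic polynomials.

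**Proposition 3** (Bauschke–Güler–Lewis–Sendov [1, Section 3]). *Let $h(s,v)$ be a real homogeneous polynomial of degree $n$ on $\mathbb R\times\mathbb R^m$ with $h(1,0)=1$. Suppose that $h(\cdot,v)$ has only real roots for every $v$. Then the sum of its $k$ largest roots is a convex function of $v$.*

Finally, let $z_1\ge\dots\ge z_m$ be real nodes and $q_k(s)=\prod_{i=1}^k(s-z_i)$. A polynomial $g$ of degree at most $m$ has a unique expansion

$$
g=\sum_{k=0}^m\eta_k(g)\,q_k .
$$

The *Newton coefficients* $\eta_k(g)$ are linear in $g$ and continuous in the nodes. We have $\eta_0(g)=g(z_1)$ and $\eta_1(g)=g[z_1,z_2]$, where $g[z_1,z_2]$ is the difference quotient, or the derivative if $z_1=z_2$.

**Lemma 1.** *Let $g=\prod_{k=1}^r(s-g_k)$ with $r\le m$ and $g_k\le z_k$ for all $k$. Then all Newton coefficients of $g$ are nonnegative.*

*Proof.* For $k<r$ we have $(s-g_r)q_k=q_{k+1}+(z_{k+1}-g_r)q_k$, and $z_{k+1}\ge z_r\ge g_r$. The claim follows by induction on $r$. ∎

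## 2 Metzler Hessenberg forms

We start with the matrices for which the roots of $\mu$ can be used as the diagonal.

**Lemma 2.** *Let $A$ be Metzler, with either $n\le5$, or $n=6$ and $p(x_1)\le0$. Then*

$$
p(s)=\mu(s)-\sum_{k=0}^{n-3}c_k\prod_{i=1}^k(s-x_i),\qquad c_k\ge0 .
$$

*Hence $p$ is the characteristic polynomial of a Metzler Hessenberg matrix with diagonal $x_1,\dots,x_n$ and ones on the subdiagonal.*

*Proof.* By Proposition 2 and Lemma 1, every $\mu_{V\setminus C}$ has nonnegative Newton coefficients at the nodes $x_i$. So (3) gives $c_k\ge0$ for $k\ge1$, and also $c_0\ge0$ if $n\le5$. If $n=6$, then $c_0=-p(x_1)\ge0$. For the matrix, put $c_k$ in position $(k+1,n)$ and zeros elsewhere above the diagonal. ∎

This does not cover order six. Consider $p=(s^3-1)^2$, which belongs to the direct sum of two cyclic permutation matrices. Every Metzler matrix with this characteristic polynomial satisfies

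$$
0=\operatorname{tr}A^2=\sum_i d_i^2+2\sum_{i<j}\beta_{ij}.
$$

Thus $\mu=s^6$ and $p(x_1)=1$. By (3), its digraph must contain two disjoint cycles of length three.

To treat the case $p(x_1)>0$, we first locate $x_1$.

**Lemma 3.** *Every Metzler $A$ satisfies $x_1\le\alpha(A)$.*

*Proof.* Fix $s>\alpha(A)$. By Proposition 1, all $p_U(s)$ are positive. We show by induction on $|U|$ that $\mu_U/\mu_{U\setminus\{i\}}\ge p_U/p_{U\setminus\{i\}}>0$ at $s$, for every $i\in U$. Indeed,

$$
\frac{\mu_U}{\mu_{U\setminus\{i\}}}
=s-d_i-\sum_{j\in U\setminus\{i\}}\beta_{ij}\frac{\mu_{U\setminus\{i,j\}}}{\mu_{U\setminus\{i\}}}
\ge s-d_i-\sum_{j\in U\setminus\{i\}}\beta_{ij}\frac{p_{U\setminus\{i,j\}}}{p_{U\setminus\{i\}}}
\ge\frac{p_U}{p_{U\setminus\{i\}}}.
$$

The last step expands $p_U$ by the cycle through $i$ and omits the terms $-w_Cp_{U\setminus C}\le0$. Hence $\mu(s)>0$. ∎

The next lemma produces the two triples. Splitting a matrix by the signs of an eigenvector is an idea that goes back to Fiedler [4] in the symmetric case. The two blocks give rise to $N_0$-matrices, whose inverses are known to have one sign [8]. We verify directly what we need.

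**Lemma 4.** *Let $A\in\mathbb R^{6\times6}$ have positive off-diagonal entries and $p(x_1)>0$. Then there are $\lambda>x_1$ and a partition of $V$ into triples $\mathcal I,\mathcal J$ with the following property. Let $y_1\ge y_2\ge y_3$ and $y_1'\ge y_2'\ge y_3'$ be the roots of $\mu_{\mathcal I}$ and $\mu_{\mathcal J}$. For all $s\in[y_1,\lambda]$ and $r\in[y_1',\lambda]$:*

1. *$p_{\mathcal I}(s)<0$ and $p_{\mathcal J}(r)<0$;*
2. *$G_{\mathcal I}(s):=(A_{\mathcal I}-sI)^{-1}\ge0$ and $G_{\mathcal J}(r):=(A_{\mathcal J}-rI)^{-1}\ge0$;*
3. *$K(s,r):=G_{\mathcal I}(s)A_{\mathcal I,\mathcal J}G_{\mathcal J}(r)A_{\mathcal J,\mathcal I}$ has spectral radius at most $1$.*

*Proof.* By Lemma 3 and $p(x_1)>0$, we have $\alpha(A)>x_1$. Since $\alpha(A)$ is a simple root, $p$ is negative immediately to its left. So $A$ has a real eigenvalue $\lambda\in(x_1,\alpha(A))$. A real eigenvector $v$ for $\lambda$ is orthogonal to the positive left eigenvector for $\alpha(A)$, and therefore has entries of both signs.

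Put $\mathcal I=\{i:v_i>0\}$, $\mathcal J=\{i:v_i<0\}$, $u=v_{\mathcal I}$ and $u'=-v_{\mathcal J}$. Then

$$
(A_{\mathcal I}-\lambda I)u=A_{\mathcal I,\mathcal J}u'>0,\qquad
(A_{\mathcal J}-\lambda I)u'=A_{\mathcal J,\mathcal I}u>0 .
\tag{4}
$$

Multiplying by the positive left eigenvectors of the two blocks shows that $\alpha(A_{\mathcal I})$ and $\alpha(A_{\mathcal J})$ exceed $\lambda$. But if $|U|\le2$, then $p_U=\mu_U$ and so $\alpha(A_U)\le x_1$. Hence $\mathcal I$ and $\mathcal J$ each have three elements, and they partition $V$.

The polynomial $p_{\mathcal I}=\mu_{\mathcal I}-w_{\mathcal I}$ increases strictly on $[y_1,\infty)$ and vanishes at $\alpha(A_{\mathcal I})>\lambda$. This gives the first item. For $\mathcal I=\{i,j,k\}$, the adjugate has the entries

$$
\operatorname{adj}(sI-A_{\mathcal I})_{ii}=\mu_{\mathcal I\setminus\{i\}}(s),\qquad
\operatorname{adj}(sI-A_{\mathcal I})_{ij}=a_{ij}(s-d_k)+a_{ik}a_{kj}.
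\tag{5}
$$

They are nonnegative for $s\ge y_1$ by Proposition 2. Thus $G_{\mathcal I}(s)=\operatorname{adj}(sI-A_{\mathcal I})/|p_{\mathcal I}(s)|\ge0$. The same arguments apply to $\mathcal J$.

The derivative of $G_{\mathcal I}$ is $G_{\mathcal I}^2\ge0$, and likewise for $G_{\mathcal J}$. So $0\le K(s,r)\le K(\lambda,\lambda)$. By (4), $K(\lambda,\lambda)u=u$, and Proposition 1 gives the third item. ∎

Since $\rho(XY)=\rho(YX)$, the conclusions of Lemma 4 are symmetric in $\mathcal I$ and $\mathcal J$. In its setting, put $\gamma=w_{\mathcal I}$ and $\gamma'=w_{\mathcal J}$, and define the polynomial $E$ by

$$
p=\mu-\gamma\mu_{\mathcal J}-\gamma'\mu_{\mathcal I}+\gamma\gamma'-E .
\tag{6}
$$

By (3),

$$
E=\sum_{|C|\ge3,\ C\ne\mathcal I,\mathcal J}w_C\,\mu_{V\setminus C}+\text{constant}.
\tag{7}
$$

We will expand $E$ at nodes that may lie below $x_1$ and $x_2$. Individual terms of (7) can then have a negative coefficient $\eta_1$. The following lemma shows that their sum cannot.

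**Lemma 5.** *In the setting of Lemma 4, let $z_1\ge z_2$ satisfy*

$$
y_1\le z_1\le\lambda,\qquad y_1'\le z_2,\qquad y_1+y_2\le z_1+z_2 .
$$

*Then $p(z_1)\le p_{\mathcal I}(z_1)p_{\mathcal J}(z_1)$ and $E[z_1,z_2]\ge0$.*

*Proof.* Give each triple its own variable:

$$
P(s,r):=\det\begin{pmatrix}sI-A_{\mathcal I}&-A_{\mathcal I,\mathcal J}\\-A_{\mathcal J,\mathcal I}&rI-A_{\mathcal J}\end{pmatrix},
\qquad P(s,s)=p(s).
$$

Fix $r\in[y_1',\lambda]$ and let $M=(m_{ij})=A_{\mathcal I,\mathcal J}G_{\mathcal J}(r)A_{\mathcal J,\mathcal I}\ge0$. Taking the Schur complement gives

$$
P(s,r)=p_{\mathcal J}(r)\det(sI-A_{\mathcal I}+M).
\tag{8}
$$

For $s\in[y_1,\lambda]$ this equals $p_{\mathcal I}(s)p_{\mathcal J}(r)\det(I-K)$, where $K=K(s,r)$. As $K\ge0$ and $\rho(K)\le1$,

$$
\det(I-\theta K)=\exp\Big(-\sum_{l\ge1}\frac{\theta^l}{l}\operatorname{tr}K^l\Big)\le1\qquad(0\le\theta<1).
$$

Letting $\theta\to1$ with $s=r=z_1$ proves the first inequality, because $p_{\mathcal I}(z_1)p_{\mathcal J}(z_1)>0$.

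For the second inequality, we first show that

$$
m_{ij}m_{ji}\le a_{ij}m_{ji}+a_{ji}m_{ij}\qquad(i,j\in\mathcal I,\ i\ne j).
\tag{9}
$$

Let $k$ be the third element of $\mathcal I$. The diagonal entries of $K(y_1,r)=G_{\mathcal I}(y_1)M$ are at most $1$, and $|p_{\mathcal I}(y_1)|=\gamma$. By (5), it follows that

$$
a_{jk}a_{ki}m_{ij}\le\gamma,\qquad a_{ik}a_{kj}m_{ji}\le\gamma .
$$

Multiply these by $a_{ij}m_{ji}$ and $a_{ji}m_{ij}$, respectively, and add. Since $\gamma=a_{ij}a_{jk}a_{ki}+a_{ji}a_{ik}a_{kj}>0$, the result is (9).

Now consider

$$
W(s,r):=p_{\mathcal I}(s)p_{\mathcal J}(r)-P(s,r)-\sum_{i\in\mathcal I,\ l\in\mathcal J}\beta_{il}\,\mu_{\mathcal I\setminus\{i\}}(s)\,\mu_{\mathcal J\setminus\{l\}}(r),
$$

which has degree at most two in each variable. By (8), its first two terms add up to

$$
|p_{\mathcal J}(r)|\,\big(\det(sI-A_{\mathcal I}+M)-\det(sI-A_{\mathcal I})\big).
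$$

The derivative of each determinant in $s$ is the sum of its principal $2\times2$ minors. For the pair $\{i,j\}$, the difference of these minors is

$$
m_{ii}(s-d_j)+m_{jj}(s-d_i)+m_{ii}m_{jj}+\big(a_{ij}m_{ji}+a_{ji}m_{ij}-m_{ij}m_{ji}\big).
$$

The last two summands are nonnegative, by $M\ge0$ and (9). Therefore, for every real $s$,

$$
\partial_sW(s,r)\ge\sum_{i\in\mathcal I}\Big(|p_{\mathcal J}(r)|\,m_{ii}-\sum_{l\in\mathcal J}\beta_{il}\,\mu_{\mathcal J\setminus\{l\}}(r)\Big)\Big(2s-\sum_{j\in\mathcal I\setminus\{i\}}d_j\Big).
$$

The first factor is nonnegative. Indeed, $|p_{\mathcal J}(r)|M=A_{\mathcal I,\mathcal J}\operatorname{adj}(rI-A_{\mathcal J})A_{\mathcal J,\mathcal I}$ is a product of nonnegative matrices, and the subtracted sum is the contribution of the diagonal of the adjugate. The second factor is nonnegative if $2s\ge y_1+y_2$, by Proposition 2. Together with the symmetric argument, this gives

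$$
\begin{aligned}
\partial_sW(s,r)&\ge0&&\text{if } 2s\ge y_1+y_2\ \text{ and }\ r\in[y_1',\lambda],\\
\partial_rW(s,r)&\ge0&&\text{if } 2r\ge y_1'+y_2'\ \text{ and }\ s\in[y_1,\lambda].
\end{aligned}
$$

Put $W_0(s)=W(s,s)$ and $\bar z=(z_1+z_2)/2$. The difference quotient of a quadratic is its derivative at the midpoint. Passing from $(z_2,z_2)$ through $(z_1,z_2)$ to $(z_1,z_1)$, we obtain

$$
W_0[z_1,z_2]=\partial_sW(\bar z,z_2)+\partial_rW(z_1,\bar z)\ge0 .
$$

It remains to compare $W_0$ with $E$. By (6), $p_{\mathcal I}p_{\mathcal J}-p=\mu_{\mathcal I}\mu_{\mathcal J}-\mu+E$. Sorting the matchings of $V$ by the number of pairs that join $\mathcal I$ to $\mathcal J$ gives

$$
\mu=\mu_{\mathcal I}\mu_{\mathcal J}-\sum_{i\in\mathcal I,\ l\in\mathcal J}\beta_{il}\,\mu_{\mathcal I\setminus\{i\}}\mu_{\mathcal J\setminus\{l\}}+Q+\text{constant},
$$

where $Q$ is a nonnegative combination of products $(s-d_i)(s-d_l)$ with $i\in\mathcal I$ and $l\in\mathcal J$. Hence $E=W_0+Q+\text{constant}$. Each product in $Q$ has the difference quotient $z_1+z_2-d_i-d_l$, which is nonnegative because $d_i\le y_1\le z_1$ and $d_l\le y_1'\le z_2$. ∎

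It remains to choose the diagonal of (1). The roots $y,y'$ themselves need not work, because disjoint cycles of length two between the triples can make a Newton coefficient of $\mu_{\mathcal I}\mu_{\mathcal J}-\mu$ negative. We correct this by spreading each triple as far as the roots of $\mu$ allow.

Call $t\in\mathbb R^6$ *ordered* if $t_1\ge t_2\ge t_3$ and $t_4\le t_5\le t_6$. Its *nodes* $z_1\ge\dots\ge z_4$ are $t_1,t_2,t_5,t_6$ in decreasing order, and we put

$$
\nu_1(s)=\prod_{i=1}^3(s-t_i),\qquad \nu_2(s)=\prod_{i=4}^6(s-t_i).
$$

**Lemma 6.** *Let $A\in\mathbb R^{6\times6}$ be Metzler, let the triples $\mathcal I,\mathcal J$ partition $V$, and let $y,y'$ be the root vectors of $\mu_{\mathcal I},\mu_{\mathcal J}$. Then there is an ordered $t$ with*

$$
y\prec(t_1,t_2,t_3),\qquad y'\prec(t_4,t_5,t_6),\qquad t\prec x,
\tag{10}
$$

*such that $D:=\nu_1\nu_2-\mu$ has degree at most four and nonnegative Newton coefficients at the nodes of $t$.*

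*Proof.* First we show that $(y,y')\prec x$. In $\mu$, replace $d_i$ by $ad_i$. Replace $\beta_{ij}$ by $a^2\beta_{ij}$ within a triple and by $b^2\beta_{ij}$ between the triples. The result $h(s,a,b)$ is homogeneous of degree six, and it has only real roots in $s$ by Proposition 2. By Proposition 3, the sum of its $k$ largest roots is convex in $(a,b)$. This sum is also even in $b$, so its value at $(1,0)$ is at most its value at $(1,1)$. These two points correspond to $\mu_{\mathcal I}\mu_{\mathcal J}$ and $\mu$, and the roots of each sum to $\operatorname{tr}A$. Thus $(y,y')\prec x$.

The rest of the proof uses only this relation and $\mu=\prod_i(s-x_i)$. We may therefore assume $x_1>\dots>x_6$. Otherwise, replace $x$ by $x+\varepsilon(5,3,1,-1,-3,-5)$, which majorizes $x$, and pass to a convergent subsequence of the resulting vectors $t$ as $\varepsilon\downarrow0$.

The vectors satisfying (10) form a compact set that contains $(y,y')$. Choose $t$ in this set with maximal $\sum_i t_i^2$, and arrange each triple so that $t$ is ordered. List all six entries as $\tau_1\ge\dots\ge\tau_6$. Call $k\in(0:6)$ *tight* if $\tau_1+\dots+\tau_k=x_1+\dots+x_k$. For a tight $k\in(1:5)$, majorization gives

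$$
\tau_k\ge x_k>x_{k+1}\ge\tau_{k+1}.
$$

Suppose that $\tau_i$ and $\tau_j$, $i<j$, come from the same triple and that no $k\in(i:j-1)$ is tight. Replace them by $\tau_i+\varepsilon$ and $\tau_j-\varepsilon$ with a small $\varepsilon>0$. For each tight $k$, the set of the $k$ largest entries is unchanged and contains both or neither of the two. So $t\prec x$ still holds. The new triple majorizes the old one, and $\sum_i t_i^2$ has increased. This contradicts the choice of $t$.

Hence the tight indices cut $(1:6)$ into groups with at most one entry from each triple. In a group $\{j\}$ we have $\tau_j=x_j$. In a group $\{j,j+1\}$ we have $x_j\ge\tau_j\ge\tau_{j+1}\ge x_{j+1}$ and $\tau_j+\tau_{j+1}=x_j+x_{j+1}$, so

$$
b_j:=(s-\tau_j)(s-\tau_{j+1})-(s-x_j)(s-x_{j+1})
$$

is a nonnegative constant. In particular, $\tau_k\ge x_{k+1}$ for all $k\le5$. Exchanging the groups one at a time gives

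$$
D=\sum_{\text{groups }\{j,j+1\}}b_j\prod_{k<j}(s-\tau_k)\prod_{k>j+1}(s-x_k).
$$

Fix a group $\{j,j+1\}$. The nodes arise from $\tau$ by deleting the last entry of each triple. One deleted position is $6$. The other is at least $j$, since the group meets both triples. Thus $z_k=\tau_k$ for $k<j$, and $z_k\ge\tau_{k+1}\ge x_{k+2}$ for $j\le k\le4$. Lemma 1 now applies to every summand of $D$. ∎

We can now characterize the spectra of all Metzler matrices of order six.

**Theorem 1.** *For a monic real polynomial $p$ of degree six, the following are equivalent:*

1. *$p$ is the characteristic polynomial of a Metzler matrix $A$.*
2. *$p$ has the form (2), with an ordered $t$, its nodes $z$, and $\gamma,\gamma',c_0,\dots,c_4\ge0$.*
3. *$p$ is the characteristic polynomial of a Metzler matrix of the form (1) with at most five nonzero entries above the diagonal.*

*Given $A$, all $t_i$ can be chosen in $[x_6,x_1]$.*

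*Proof.* The implication $3\Rightarrow1$ is clear.

$1\Rightarrow2$: We need an ordered $t\in[x_6,x_1]^6$ and $\gamma,\gamma'\ge0$ such that

$$
R:=(\nu_1-\gamma)(\nu_2-\gamma')-p
$$

has degree at most four and nonnegative Newton coefficients at the nodes of $t$. We will find these with $\gamma,\gamma'\le\max_Cw_C$. The parameters are then bounded as $A$ varies in a bounded set, and all conditions on them are closed. By approximation, we may therefore assume that the off-diagonal entries of $A$ are positive.

If $p(x_1)\le0$, take $\gamma=\gamma'=0$ and $t=(x_1,x_2,x_5,x_6,x_4,x_3)$. The nodes are $x_1,\dots,x_4$, and Lemma 2 gives the claim.

If $p(x_1)>0$, take $\mathcal I,\mathcal J,\lambda$ from Lemma 4, put $\gamma=w_{\mathcal I}$ and $\gamma'=w_{\mathcal J}$, and take $t$ from Lemma 6. Exchanging the triples and reversing $t$ if necessary, we may assume $t_1\ge t_6$. Then (10) gives

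$$
y_1\le t_1=z_1\le x_1<\lambda,\qquad y_1'\le t_6\le z_2,\qquad y_1+y_2\le t_1+t_2\le z_1+z_2,
$$

so Lemma 5 applies. By (6),

$$
R=D+\gamma'(\mu_{\mathcal I}-\nu_1)+\gamma(\mu_{\mathcal J}-\nu_2)+E .
\tag{11}
$$

We check that each summand has degree at most four and $\eta_k\ge0$ for $k\ge1$.

- For $D$, this is Lemma 6.

- By (10), $\mu_{\mathcal I}-\nu_1$ is affine with slope $\frac12\sum_{i=1}^3(t_i^2-y_i^2)\ge0$. Its value at $t_1$ is $\mu_{\mathcal I}(t_1)\ge0$. In the same way, $\mu_{\mathcal J}-\nu_2$ is affine, nondecreasing, and nonnegative at $t_6$.

- By Lemma 5, $\eta_1(E)\ge0$. For $k\ge2$, only the terms of (7) with $|C|=3$ or $|C|=4$ contribute to $\eta_k(E)$. If $|C|=4$, then $\mu_{V\setminus C}$ is a monic quadratic, so its coefficient $\eta_2$ is $1$. If $|C|=3$, it is a monic cubic with $\eta_3=1$ and
$$
\eta_2(\mu_{V\setminus C})=z_1+z_2+z_3-\sum_{i\notin C}d_i .
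$$
The set $V\setminus C$ has two elements in one triple and one in the other. By Proposition 2 and (10), the last sum is at most $t_1+t_2+t_6$ or at most $t_1+t_5+t_6$. Both bounds are at most $z_1+z_2+z_3$.

Only $\eta_0(R)=R(z_1)$ remains. The second point above and Lemma 4 give

$$
\nu_1(z_1)-\gamma\le p_{\mathcal I}(z_1)<0,\qquad \nu_2(z_1)-\gamma'\le p_{\mathcal J}(z_1)<0 .
$$

Hence $R(z_1)\ge p_{\mathcal I}(z_1)p_{\mathcal J}(z_1)-p(z_1)\ge0$ by Lemma 5.

$2\Rightarrow3$: In (1), an entry in position $(i,j)$ with $i<j$ closes one cycle, whose vertex set is $(i:j)$. There are no other cycles apart from loops, and the only disjoint pair among these is $(1:3),(4:6)$. Therefore

$$
\det(sI-H)=(\nu_1-\gamma)(\nu_2-\gamma')-\sum_{i\le3<j}h_{ij}\prod_{l<i}(s-t_l)\prod_{l>j}(s-t_l).
$$

The nodes are obtained by merging the decreasing lists $(t_1,t_2)$ and $(t_6,t_5)$. So each of $q_0,\dots,q_4$ is one of the products in this sum. Put $c_k$ in the corresponding position and set the other $h_{ij}$ to zero.

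It remains to make two of the seven numbers $\gamma,\gamma',c_0,\dots,c_4$ vanish. Fix $p$ and $t$, and regard $c_k=\eta_k(R)$ as a function of $(\gamma,\gamma')\in\mathbb R^2$. The set $F$ on which all seven functions are nonnegative is nonempty. It is compact, because $c_3+\gamma+\gamma'$ is constant. Each function is affine, except for $c_0$, which has the form $(\gamma-a)(\gamma'-b)-c$. Thus every zero of one of them lies on an unbounded curve of zeros of the same function. At a boundary point of $F$, one function vanishes. Follow such a curve from there until it first leaves $F$. At that point a second function vanishes. ∎

Theorem 1 and Lemma 2 together cover all orders up to six. Both produce Hessenberg matrices with ones on the subdiagonal, which are nonderogatory.

**Corollary 1.** *Every Metzler matrix of order $n\le6$ has the same characteristic polynomial as a Metzler Hessenberg matrix. Every nonderogatory Metzler matrix of order $n\le6$ is similar to a Metzler Hessenberg matrix.*

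The word "nonderogatory" is needed for $n=5$ and $n=6$. Let $B\in\mathbb R^{5\times5}$ annihilate the all-ones vector $\mathbf 1$ and act on $\mathbf 1^\perp$ as two rotations by $\pi/2$. For large $c$, the matrix $A=B+c\mathbf 1\mathbf 1^{\mathsf T}$ is positive, and its eigenvalue $\mathrm i$ has geometric multiplicity two.

A Metzler Hessenberg matrix is block triangular with nonderogatory Metzler diagonal blocks. If it were similar to $A$ or to $A\oplus(-1)$, two of these blocks would have the eigenvalue $\mathrm i$. Each would then have a nonnegative real eigenvalue by Proposition 1, but only one such eigenvalue is available.

Next we specialize to Markov chains and to nonnegative matrices. A *generator* is a Metzler matrix with zero row sums. A Hessenberg generator describes a *skip-free* chain, which moves down by at most one state at a time.

**Corollary 2.** *For $n\le6$, a list is the spectrum of an $n\times n$ generator if and only if it is the spectrum of an $n\times n$ Metzler Hessenberg matrix $H$ with $\alpha(H)=0$. In that case the generator can be chosen Hessenberg.*

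*Proof.* Necessity follows from Corollary 1. Conversely, the irreducible components $B_1,\dots,B_m$ of $H$ are principal submatrices, hence Metzler Hessenberg. Number them so that $\alpha(B_1)=0$.

If $\alpha(B_k)=0$, choose $v>0$ with $B_kv=0$. Otherwise take $v=-B_k^{-1}e_1>0$. The matrix $\operatorname{diag}(v)^{-1}B_k\operatorname{diag}(v)$ has zero row sums, except that its first row sum is negative in the second case. Place these blocks along the diagonal and cancel each negative row sum by the subdiagonal entry in that row. The result is a Hessenberg generator. It is block triangular, so it has the spectrum of $H$. ∎

**Corollary 3.**

1. *Let $A\ge0$ have order $n\le6$ and satisfy $a_{ii}\ge\sum_{j\ne i}a_{ij}$ for all $i$. Then $A$ has the same characteristic polynomial as a nonnegative Hessenberg matrix, and it is similar to one if it is nonderogatory.*
2. *Let $p$ be a monic real polynomial of degree six whose roots have sum $s_1\ge0$ and sum of squares $s_2\le s_1^2/5$. Then $p$ is the characteristic polynomial of a nonnegative matrix if and only if it has the form (2).*

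*Proof.* For the first item, negate the diagonal of $A$. The result is Metzler, it has $\alpha\le0$ by Gershgorin's theorem, and its matching polynomial has the roots $-x_i$. Lemma 3 gives $x_n\ge0$. So the diagonals in Lemma 2 and Theorem 1 are nonnegative.

For the second item, it suffices to show that every Metzler matrix with characteristic polynomial $p$ is nonnegative. If one diagonal entry were negative, the other five would sum to more than $s_1$. This would give $s_2\ge\sum_i d_i^2>s_1^2/5$. ∎

We end with the reason why the proof has to leave the route of [5]. A continuous-time system $(A,b,c)$ is *positive* if $A$ is Metzler and $b,c\ge0$. It is in *controller-Hessenberg form* if $A$ is Hessenberg and $b=e_1$. In [5], the matrix result for order four is derived from the existence of a positive controller-Hessenberg form for controllable third-order positive systems, and the next order is left open. That step fails, even if arbitrary real changes of coordinates are allowed. For the narrower class of unicyclic phase-type representations, He and Zhang [6] showed that the original order may not suffice, and Peralta [9] showed that some larger order always does.

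**Proposition 4.** *The transfer function*

$$
f(s)=\frac1{s-1}+\frac{s^2}{s^3-8}
$$

*has a minimal positive realization of order four, but no positive realization of order four with $b=e_1$.*

*Proof.* Let $\Pi$ be a cyclic $3\times3$ permutation matrix. The parallel connection of $(1,1,1)$ and $(2\Pi,e_1,e_1^{\mathsf T})$ realizes $f$. It is minimal because $f$ has four distinct poles.

Suppose that $(A,e_1,c)$ is a positive realization of order four. Then $p=(s-1)(s^3-8)$. The expansion $f=2s^{-1}+s^{-2}+\cdots$ gives $ce_1=2$ and $1=cAe_1\ge2a_{11}$. Moreover, $\sum_i x_i^2=\operatorname{tr}A^2=1$. Hence $x_1\le1$, and $p_U(1)\ge0$ whenever $|U|\le2$.

Put $g=\operatorname{adj}(I-A)e_1$. For $j\ne1$, the cofactor $g_j$ is a sum over the simple paths from $j$ to $1$. Each path contributes the product of its entries times $p_U(1)$, where $U$ is the set of at most two unvisited indices. So $g_j\ge0$.

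The number $cg$ is the value at $1$ of $pf=s^3-8+s^2(s-1)$. It equals $-7$, which forces $g_1<0$. But then

$$
0=p(1)=(1-a_{11})g_1-\sum_{j\ne1}a_{1j}g_j<0,
$$

a contradiction. ∎

## 3 Concluding remarks

Up to order six, requiring a Metzler matrix to be Hessenberg excludes no spectrum, and it excludes no nonderogatory similarity class. This holds although the corresponding standard form for positive systems already fails in order four.

For a given sextic, Theorem 1 reduces realizability to five inequalities $\eta_k(R)\ge0$ in seven unknowns: an ordered $t$ with prescribed sum, and $\gamma,\gamma'\ge0$. It would be useful to turn this into a short list of tests in one variable, as was done for order five in [11].

Our argument does not cover order seven. There the term $\kappa$ in (3) becomes affine in $s$, so the condition $p(x_1)\le0$ no longer guarantees the expansion of Lemma 2. Nor does it settle the nonnegative inverse eigenvalue problem of order six beyond Corollary 3, because the diagonal of our Hessenberg form can have negative entries even when $A\ge0$.
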